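# THE GENERALIZED MINIMUM SPANNING TREE PROBLEM: LIMITS OF THE ODD CLIQUE-MATCHING INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Feremans, Labbé and Laporte introduced four families of valid inequalities for the Generalized Minimum Spanning Tree Problem (GMSTP). Three of them are implied by a polynomially solvable relaxation. We show that no such relaxation implies the fourth, the Odd Clique-Matching inequalities, assuming that Learning Parity with Noise is hard in dimension $r$ at noise rate $1/(5\sqrt r)$. Under this assumption, deciding GMSTP feasibility is hard even when these inequalities and the basic formulation describe the polytope completely. Two unconditional results are also proved. For large fixed $m$, linear and semidefinite formulations implying the inequalities on at most $m$ clusters have worst-case size $|V|^{\Theta(m)}$. Exact separation is $\mathcal{NP}$-complete already for $m=3$.

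**Key words:** generalized minimum spanning tree problem, polyhedral analysis, separation, $\{0,\frac12\}$-cuts, extended formulations, learning parity with noise.

## 1 Introduction

This article establishes limits on cutting plane methods for the *Generalized Minimum Spanning Tree Problem* (GMSTP). An instance consists of an undirected graph $G=(V,E)$ with edge costs $c_e$ and a partition of $V$ into clusters $V_k$, $k\in K$. A *solution* is a tree containing exactly one vertex of each cluster, and a cheapest solution is sought. The problem is due to Myung, Lee and Tcha [18], and models the choice and interconnection of gateways between local networks.

Feremans, Labbé and Laporte [8] strengthen its linear relaxation with Hammock, Odd Hole, Odd Cycle and Odd Clique-Matching inequalities. They separate the first two families in polynomial time. For the last two they give only a heuristic, restricted to three clusters. Feremans, Labbé, Letchford and Salazar-González [9] later relate generalized network design polyhedra to the quadratic semi-assignment and Boolean quadric polytopes.

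We ask how much of the strength of these four families a polynomial algorithm can attain. Proving that separation is $\mathcal{NP}$-hard does not settle this. For example, clique inequalities for stable sets are hard to separate, but a tractable relaxation implies all of them. The stable set problem is therefore polynomial whenever they describe the polytope (Grötschel, Lovász and Schrijver [13]). Our results are as follows.

1. Under the Learning Parity with Noise (LPN) assumption of Section 4.1, GMSTP feasibility is not decidable in polynomial time even when the basic formulation and the Odd Clique-Matching inequalities describe the polytope (Proposition 5). This is our main result. It follows that no polynomial procedure can match their bound, whatever valid inequalities it generates (Proposition 6).
2. For fixed $m$, the inequalities on at most $m$ clusters are implied by a linear system of size $|V|^{O(m)}$ (Proposition 1). Unconditionally, for large $m$, size $|V|^{\Omega(m)}$ is necessary in the worst case, even for semidefinite formulations (Proposition 3).
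3. The three-cluster separation problem treated heuristically in [8] is $\mathcal{NP}$-complete (Proposition 7).

The closest earlier work concerns general integer programs. Caprara and Fischetti [3] prove that separating $\{0,\frac12\}$-cuts is $\mathcal{NP}$-hard. Brugger and Schulz [2] prove the same for recognizing when these cuts give the integer hull. Neither result excludes an algorithm that is *promised* that they do. Chvátal [4] and Cornuéjols, Lee and Li [5] ask for such an algorithm when the promise concerns all Chvátal–Gomory cuts, and Del Pia [6] has recently shown that this problem is as hard as lattice problems. We prove hardness under a much more restrictive promise: first for $\{0,\frac12\}$-cuts of set partitioning systems with at most three variables per row, and then for one explicit family of combinatorial inequalities.

Our method of hiding sparse parity checks is that of Alekhnovich [1]. Their analysis combines majority decoding (Gallager [10]; see also Misoczki et al. [17]) with linear programming decoding (Feldman, Wainwright and Karger [7]).

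Section 2 recalls the model and identifies its tractable part. Section 3 shows that Odd Clique-Matching inequalities simulate all $\{0,\frac12\}$-cuts of set partitioning systems, and derives the size bound. The complexity results are proved in Section 4, and Section 5 concludes.

## 2 Model and valid inequalities

We keep the notation of [8]. Let $n=|V|$, and let $V_{h(v)}$ be the cluster containing $v$. Every edge joins two different clusters. We write $E(S)$ for the edges inside $S$, $E(S:T)$ for the edges between $S$ and $T$, and $x(F)=\sum_{e\in F}x_e$.

### 2.1 Undirected Cluster Subpacking Formulation

Let $\mathcal P(G)$ be the convex hull of the edge and vertex incidence vectors $(x,y)$ of the solutions. Its relaxation $\mathcal L(G)$ consists of all $(x,y)\ge0$ satisfying

$$y(V_k)=1\qquad(k\in K),\tag{1}$$

$$x(E)=|K|-1,\tag{2}$$

$$x(E(S))\le y(S)-1\qquad(S\subseteq V\text{ containing a cluster}).\tag{3}$$

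Taking $S=\{v\}\cup V_k$ gives

$$x(E(\{v\}:V_k))\le y_v\qquad(v\notin V_k).\tag{4}$$

### 2.2 Valid inequalities

Let $M\subseteq K$ have odd cardinality at least 3. Let $\pi$ assign to each vertex $v$ with $h(v)\in M$ an index $\pi(v)\in M\setminus\{h(v)\}$. We say that $v$ *points to* $V_{\pi(v)}$. Put

$$F_\pi=\{\{v,w\}\in E:\ \pi(v)=h(w),\ \pi(w)=h(v)\}.$$

The *Odd Clique-Matching inequality* of *order* $|M|$ is

$$x(F_\pi)\le(|M|-1)/2.\tag{5}$$

If one vertex is selected in each cluster of $M$, the edges of $F_\pi$ between selected vertices form a matching. Hence (5) is valid. An *Odd Cycle inequality* is the case where $M$ is cyclically ordered and every vertex points to one of the two neighbouring clusters. The two families coincide at order 3.

Let $\mathcal Q(G)$ be the set of points of $\mathcal L(G)$ satisfying all inequalities (5), so that $\mathcal P(G)\subseteq\mathcal Q(G)\subseteq\mathcal L(G)$.

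The map $\pi$ encodes the cluster partitions of [8], with empty parts allowed. If nonempty parts are required, add $|K|$ isolated vertices to each cluster and use them to fill the empty parts. Each has $y_v=0$ by (1), (2) and (3) with $S=V\setminus\{v\}$. Our results then hold for the padded graphs, without the bound on cluster size.

The first proposition is a standard use of local distributions in the manner of Sherali and Adams [19].

**Proposition 1 (Bounded order and Odd Cycles).** *For fixed $m\ge3$, there is a linear system of size $n^{O(m)}$ whose projection contains $\mathcal P(G)$ and satisfies all inequalities (5) of order at most $m$, as well as the Odd Cycle inequalities of every order.*

**Proof.** For each nonempty $M\subseteq K$ with $|M|\le m$, introduce a probability distribution $p_M$ on $\prod_{k\in M}V_k$. Require consistent marginals, $p_{\{h(v)\}}(v)=y_v$, and $x_{vw}\le p_{\{h(v),h(w)\}}(v,w)$. Every solution satisfies this system with point masses.

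If $|M|\le m$, select vertices according to $p_M$. Then $x(F_\pi)$ is at most the expected number of edges of $F_\pi$ between selected vertices, which gives (5).

For an Odd Cycle inequality on $V_1,\dots,V_\ell$, draw $(v_1,v_2)$ from $p_{\{1,2\}}$. For $k=2,\dots,\ell-1$, draw $v_{k+1}$ from $p_{\{1,k,k+1\}}$ conditioned on $(v_1,v_k)$. By induction, every cyclically consecutive pair has its prescribed distribution, so the same argument applies. □

Constraints (3), Hammock inequalities and Odd Hole inequalities can be separated in polynomial time [8, Section 4]. By the ellipsoid method [13], one can therefore optimize in polynomial time over a relaxation implying all inequalities of [8], except the Odd Clique-Matching inequalities of unbounded order.

## 3 Polyhedral analysis

### 3.1 Preliminary results

A *set partitioning system* $\Sigma$ has variables $u_j$, $j\in J$, and rows $u(J_i)=1$, $i\in I$, where the sets $J_i$ are nonempty and cover $J$. Let $\mathcal R(\Sigma)$ be its set of nonnegative solutions, and $\mathcal R_{\mathbb Z}(\Sigma)$ the convex hull of its binary solutions.

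For $I'\subseteq I$, let $O(I')$ be the set of variables occurring in an odd number of rows of $I'$. Adding rows modulo 2 shows that binary solutions satisfy the *parity inequalities*

$$u(O(I'))\ge1\qquad(|I'|\text{ odd}).\tag{6}$$

These are the $\{0,\frac12\}$-cuts of the system. Let $\mathcal R_{1/2}(\Sigma)$ be the set of points of $\mathcal R(\Sigma)$ satisfying them.

**Lemma 1 (Parity blocks).** *Consider an equation $z_1+\dots+z_k\equiv\sigma\pmod2$ in $k\ge0$ distinct variables. One can construct a block of at most $3k+3$ set partitioning rows, each with at most three variables, in $z$ and some new variables, such that:*

1. *the number of rows is congruent to $\sigma$, each $z_\ell$ occurs once, and each new variable occurs twice;*
2. *every binary solution of the equation extends to a binary solution of the block;*
3. *if a nonnegative solution of the block satisfies its parity inequalities and $z$ is binary, then the new variables are binary.*

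**Proof.** Take the row $t_0=1$ and, for $\ell=1,\dots,k$, the rows

$$t_{\ell-1}+\alpha_\ell+\beta_\ell=1,\qquad z_\ell+\alpha_\ell+\gamma_\ell=1,\qquad t_\ell+\beta_\ell+\gamma_\ell=1.\tag{7}$$

End with either the row $t_k=1$ or the two rows $t_k+t'=1$ and $t'=1$, whichever gives the required parity. Statement 1 follows.

The parity inequality of the three rows (7) is $t_{\ell-1}+z_\ell+t_\ell\ge1$. For binary $(t_{\ell-1},z_\ell)$, these four constraints have a unique nonnegative solution:

| $(t_{\ell-1},z_\ell)$ | $(\alpha_\ell,\beta_\ell,\gamma_\ell)$ | $t_\ell$ |
|---|---|---|
| $(1,1)$ | $(0,0,0)$ | $1$ |
| $(1,0)$ | $(0,0,1)$ | $0$ |
| $(0,1)$ | $(0,1,0)$ | $0$ |
| $(0,0)$ | $(1,0,0)$ | $1$ |

Induction on $\ell$ proves statement 3.

For statement 2, start from $t_0=1$, follow the table, and set $t'=1$ if it is present. All rows hold, except possibly the ending row containing $t_k$. By statement 1, adding all rows modulo 2 shows that its left-hand side is odd. It is at most 2, so it equals 1. □

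### 3.2 Odd Clique-Matching inequalities on trees

Given $\Sigma$, we define a rooted tree $G(\Sigma)$ by specifying the parent of each vertex. The root $o$ forms a cluster by itself. Each row $i$ gives a cluster $C_i=\{(i,j):j\in J_i\}$, whose vertices are children of $o$.

A *link* is an ordered pair $\lambda=(v,w)$ of distinct occurrences $v=(i,j)$ and $w=(i',j)$ of the same variable. For every link, add two clusters

$$A_\lambda=\{a_\lambda(p):p\in C_i\},\qquad B_\lambda=\{b_\lambda(p):p\in C_i\}.$$

The parent of $a_\lambda(p)$ is $p$. The parent of $b_\lambda(p)$ is $a_\lambda(p)$ if $p\ne v$, and the parent of $b_\lambda(v)$ is $w$. The tree has polynomial size and depth at most 3.

Define an affine map $\varphi:u\mapsto(x,y)$ by

$$y_o=1,\qquad y_{(i,j)}=u_j,\qquad y_{a_\lambda(p)}=y_{b_\lambda(p)}=y_p,\qquad x_{e(q)}=y_q\quad(q\ne o),$$

where $e(q)$ is the edge joining $q$ to its parent.

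**Proposition 2 (Simulation of parity inequalities).** *Suppose that every row of $\Sigma$ has at most three variables, and let $G=G(\Sigma)$. Then all clusters have at most three vertices, and:*

1. *$\mathcal L(G)\subseteq\varphi(\mathcal R(\Sigma))$ and $\mathcal P(G)=\varphi(\mathcal R_{\mathbb Z}(\Sigma))$;*
2. *for every $I'\subseteq I$ of odd cardinality at least 3, some inequality (5) of order at most $4|I'|$ has slack exactly $(u(O(I'))-1)/2$ at $\varphi(u)$, for all $u\in\mathcal R(\Sigma)$;*
3. *if $\mathcal R_{1/2}(\Sigma)=\mathcal R_{\mathbb Z}(\Sigma)$, then $\mathcal Q(G)=\mathcal P(G)$.*

**Proof.**

1. Let $(x,y)\in\mathcal L(G)$. By (4), $x_{e(q)}\le y_q$ for all $q\ne o$. Both sides sum to $|K|-1$, so equality holds throughout. Applying (4) at the other end of $e(q)$ shows that $y_q$ is at most the value of its parent.

   Consider a link $\lambda=(v,w)$. We have $y_{a_\lambda(p)}\le y_p$ for all $p$, and (1) forces equality. Thus $y_{b_\lambda(p)}\le y_p$ for $p\ne v$, and (1) gives
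   $$y_v\le y_{b_\lambda(v)}\le y_w.$$
   The reverse link gives $y_w\le y_v$. Hence $y_v=y_w$, and $y_{b_\lambda(p)}=y_p$ for all $p$. It follows that $(x,y)=\varphi(u)$ for some $u\in\mathcal R(\Sigma)$, and $u$ is binary if $y$ is.

   Conversely, for binary $u\in\mathcal R(\Sigma)$, the vector $\varphi(u)$ selects one vertex per cluster, and selects the parent of every selected vertex other than $o$. It is therefore the incidence vector of a solution.

2. For each variable, pair up its occurrences in the rows of $I'$, leaving one unpaired exactly when the variable belongs to $O(I')$. Order each pair arbitrarily, obtaining $t$ links. Let $M$ consist of the clusters $C_i$, $i\in I'$, and the clusters $A_\lambda,B_\lambda$ of these links. Then $|M|=|I'|+2t$ is odd and at most $4|I'|$.

   For each chosen link $\lambda=(v,w)$, let the two ends of each of the edges
   $$\{v,a_\lambda(v)\},\qquad\{a_\lambda(p),b_\lambda(p)\}\ \ (p\ne v),\qquad\{b_\lambda(v),w\}$$
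   point to each other's clusters. This is consistent because all these edges are disjoint. Unpaired occurrences point arbitrarily. The only other edges between clusters of $M$ are the edges $\{p,a_\lambda(p)\}$ with $p\ne v$. They are not in $F_\pi$, since $a_\lambda(p)$ points to $B_\lambda$.

   Let $j(\lambda)$ be the variable of $\lambda$. At $\varphi(u)$, this link contributes $y_v+(1-y_v)+y_v=1+u_{j(\lambda)}$ to $x(F_\pi)$. Adding the rows of $I'$ gives $|I'|=2\sum_\lambda u_{j(\lambda)}+u(O(I'))$. The slack of (5) is thus
   $$\frac{|I'|+2t-1}{2}-t-\frac{|I'|-u(O(I'))}{2}=\frac{u(O(I'))-1}{2}.$$

3. For $|I'|=1$, inequality (6) follows from the row itself. Statements 1 and 2 therefore give $\mathcal Q(G)\subseteq\varphi(\mathcal R_{1/2}(\Sigma))=\varphi(\mathcal R_{\mathbb Z}(\Sigma))=\mathcal P(G)$. □

### 3.3 Extended formulations

We now show that the exponent in Proposition 1 is optimal up to a constant factor. A *semidefinite formulation of size $s$* represents a set as an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Linear formulations with $s$ nonnegative variables are the diagonal case.

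The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\operatorname{Tr}(U_iX_j)$ with $s\times s$ positive semidefinite matrices $U_i,X_j$. For $f:\{0,1\}^k\to\mathbb R_+$, let $\deg_{\rm sos}f$ be the least $d$ for which $f$ is a sum of squares of functions of degree at most $d/2$. We use two published results.

**(A)** (Lee, Raghavendra and Steurer [16, Theorem 1.8]). *For each $f:\{0,1\}^k\to\mathbb R_+$ with $\deg_{\rm sos}f=d+2$, there is $C_f>0$ with the following property. For $N\ge2k$, the matrix with entries $f(\xi_T)$, indexed by the $k$-subsets $T$ of $[N]=\{1,\dots,N\}$ and by $\xi\in\{0,1\}^N$, has psd rank at least $C_f(N/\log N)^{d/4}$.*

**(B)** (Grigoriev [12], Schoenebeck [20]). *There are constants $c,C>0$ such that, for every large $k$, some inconsistent system of at most $Ck$ equations over $\mathbb F_2$, in $k$ unknowns with three per equation, has the following property. There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^k$ that satisfies $\tilde{\mathbb E}1=1$, satisfies $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le ck$, and vanishes on the violation indicator of each equation.*

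**Proposition 3 (Size of formulations).** *There are constants $\delta>0$ and $m_0$ such that, for every fixed $m\ge m_0$, there are arbitrarily large trees $G$, with clusters of size at most 3, having the following property. Every semidefinite formulation of a set that contains $\mathcal P(G)$ and satisfies all inequalities (5) of order at most $m$ has size at least $n^{\delta m}$.*

**Proof.** Apply (B) with $k=\lfloor m/(60C)\rfloor$, and retain a set of distinct equations whose sum is $0\equiv1$. The number $\nu(\xi)$ of retained equations violated by $\xi$ is always odd. Hence $f=(\nu-1)/2$ is nonnegative. Since $\tilde{\mathbb E}f=-1/2$, we have $\deg_{\rm sos}f>2ck$.

Take variables $\xi_1,\dots,\xi_N$. For every 3-subset $Z\subseteq[N]$ and $\sigma\in\{0,1\}$, introduce a variable $w_{Z,\sigma}$ and the block of Lemma 1 for

$$w_{Z,\sigma}+\sum_{j\in Z}\xi_j\equiv\sigma.$$

Call the resulting system $\Sigma_N$, and let $G=G(\Sigma_N)$. There are $O(N^3)$ rows and $O(N^5)$ links, so $n=O(N^5)$. Each binary $\xi$ extends to a binary solution $u^\xi$ in which $w_{Z,\sigma}$ indicates whether $\sum_{j\in Z}\xi_j\equiv\sigma$ is violated.

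For a $k$-subset $T$, write the retained equations in the unknowns $\xi_T$, and let $I_T$ be the union of their blocks. By Lemma 1, $|I_T|$ is odd and at most $15Ck$, and $O(I_T)$ consists of the $w$-variables of these equations. Proposition 2 gives an inequality (5) of order at most $60Ck\le m$ whose slack at the solution $\varphi(u^\xi)$ is $f(\xi_T)$.

Now consider a formulation of size $s$. We use the usual factorization argument (Gouveia, Parrilo and Thomas [11]). Restrict the cone to its smallest face containing the feasible matrices, so that strict feasibility holds. By conic duality, the slack of the inequality indexed by $T$ equals $\operatorname{Tr}(U_TX)+\beta_T$ at every feasible $X$, with $U_T\succeq0$ and $\beta_T\ge0$. Choosing a feasible matrix above each $\varphi(u^\xi)$ shows that $(f(\xi_T))$ has psd rank at most $s+1$. By (A),

$$s+1\ge C_f(N/\log N)^{(ck-1)/2}.$$

For $ck\ge2$ and large $N$, this gives $s\ge n^{ck/21}$. Finally, $k\ge m/(120C)$ for large $m$. □

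## 4 Complexity of optimization and separation

Suppose that $\mathcal Q(G)=\mathcal P(G)$. If $G$ has no solution, Helly's theorem gives polynomially many defining constraints of $\mathcal Q(G)$ that are inconsistent. Both feasibility and infeasibility then have short certificates, as observed for Chvátal rank one in [4, 5]. A many-one reduction from an $\mathcal{NP}$-complete problem to such instances would imply $\mathcal{NP}=\text{co-}\mathcal{NP}$. We therefore use a cryptographic assumption.

### 4.1 Hidden parity checks

Let $r$ range over the perfect squares, and put

$$N=3r,\qquad\eta=\frac1{5\sqrt r},\qquad\mu=\eta r,\qquad D=\lfloor4\mu\rfloor.$$

A random vector or matrix over $\mathbb F_2$ is *sparse* if its entries are independent and equal to 1 with probability $\eta$. Two distributions are *indistinguishable*, written $\approx$, if the acceptance probabilities of every randomized polynomial algorithm on them differ by $r^{-\omega(1)}$. The random objects below are drawn independently unless defined in terms of others.

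**LPN assumption.** *If $A\in\mathbb F_2^{N\times r}$, $s\in\mathbb F_2^r$ and $b\in\mathbb F_2^N$ are uniform, and $\varepsilon\in\mathbb F_2^N$ is sparse, then $(A,As+\varepsilon)\approx(A,b)$.*

Noise of order $r^{-1/2}$ with linearly many samples is the regime of Alekhnovich's public key cryptosystem [1].

Let $H_1\in\mathbb F_2^{r\times N}$ and $\Gamma\in\mathbb F_2^{r\times r}$ be uniform, and let $\Lambda\in\mathbb F_2^{r\times N}$ be sparse. Define

$$H^*=\begin{pmatrix}H_1\\ \Gamma H_1+\Lambda\end{pmatrix},\qquad\text{so that}\qquad(\Gamma\mid I_r)\,H^*=\Lambda.\tag{8}$$

**Lemma 2 (Indistinguishability).** *Let $\varepsilon\in\mathbb F_2^N$ be sparse and $\sigma\in\mathbb F_2^{2r}$ uniform. Under the LPN assumption, $(H^*,H^*\varepsilon)\approx(H^*,\sigma)$.*

**Proof.** Let $H\in\mathbb F_2^{2r\times N}$ be uniform. We first show that $H^*\approx H$. Replace the last $r$ rows of $H^*$ by uniform rows, one at a time. Two consecutive distributions can be generated from an LPN challenge $(A,b)$: set $H_1=A^{\mathsf T}$, use $b^{\mathsf T}$ as the row in question, and sample the other rows directly. Choosing the position at random loses only a factor $r$ in the distinguishing advantage.

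Next, $(H,H\varepsilon)\approx(H,\sigma)$. In a challenge $(A,b)$, the matrix $A$ has rank $r$ except with probability at most $2^{-2r}$. In that case, let the rows of $H'$ be a uniformly random ordered basis of its left kernel. By symmetry, $H'$ is uniform among the $2r\times N$ matrices of rank $2r$, and hence within statistical distance $2^{-r}$ of $H$. If $b=As+\varepsilon$, then $H'b=H'\varepsilon$. If $b$ is uniform, then $H'b$ is uniform and independent of $H'$.

Together these give $(H^*,H^*\varepsilon)\approx(H,H\varepsilon)\approx(H,\sigma)\approx(H^*,\sigma)$. □

The next lemma shows that the hidden rows of $\Lambda$ give strong linear inequalities. We identify row $i$ with its support $\Lambda_i\subseteq[N]$.

**Lemma 3 (Sparse checks).** *Each of the following statements holds with probability $1-o(1)$, uniformly in $T$ in the first case.*

1. *Fix $T\subseteq[N]$ with $|T|\le D$. If $z\in[0,1]^N$ satisfies $z([N])=|T|$, and $z(\Lambda_i)\ge1$ whenever $|\Lambda_i\cap T|$ is odd, then $z$ is the incidence vector of $T$.*
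2. *Let $\tau\in\mathbb F_2^r$ be uniform and independent of $\Lambda$. No $z\ge0$ satisfies both $z([N])\le D$ and $z(\Lambda_i)\ge1$ for all $i$ with $\tau_i=1$.*

**Proof.** Note that $\mu=\sqrt r/5$ and $\eta D\le4/25$.

1. Call row $i$ *private* if $|\Lambda_i\cap T|=1$, and let $X_j$ count the private rows containing $j$. Each $X_j$ is binomial. For $j\in T$, its mean is $\mu(1-\eta)^{|T|-1}\ge21\mu/25$. For $j\notin T$, its mean is at most $\mu\eta|T|\le4\mu/25$. By the Chernoff and union bounds, with probability $1-Ne^{-\Omega(\mu)}$,
   $$X_j\ge2\mu/3\quad(j\in T),\qquad X_j\le\mu/3\quad(j\notin T).$$
   Assume this, let $z$ be as stated, and put $\Delta=|T|-z(T)=z([N]\setminus T)$. Adding $z(\Lambda_i)\ge1$ over the private rows gives $\sum_jX_jz_j\ge\sum_{j\in T}X_j$. Therefore
   $$\frac{2\mu}3\Delta\le\sum_{j\in T}X_j(1-z_j)\le\sum_{j\notin T}X_jz_j\le\frac\mu3\Delta,$$
   and $\Delta=0$.

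2. With probability $1-o(1)$, the vector $\tau$ has at least $r/3$ ones and every column of $\Lambda$ has at most $2\mu$ ones. Adding the inequalities would then give $r/3\le2\mu D\le8r/25$, which is false. □

### 4.2 Instances with a complete linear description

An algorithm solves a problem *under a promise* if it is correct, with probability at least $2/3$, on every input satisfying the promise. The polytopes in the promises below may be empty.

**Proposition 4 (Set partitioning).** *Under the LPN assumption, no randomized polynomial algorithm decides whether a set partitioning system $\Sigma$ has a binary solution under the promise $\mathcal R_{1/2}(\Sigma)=\mathcal R_{\mathbb Z}(\Sigma)$. This holds even if every row has at most three variables.*

**Proof.** For $H\in\mathbb F_2^{2r\times N}$, $\sigma\in\mathbb F_2^{2r}$ and $0\le d\le D$, define $\Sigma(H,\sigma,d)$ as follows. Take variables $z_1,\dots,z_N$ and one block of Lemma 1 for each equation of $Hz\equiv\sigma$. Add the rows

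$$z_j+\bar z_j=1,\quad\ \bar z_j+\sum_{\ell=1}^df_{j\ell}=1\quad(j\in[N]),\qquad\sum_{j=1}^Nf_{j\ell}=1\quad(\ell\in[d]).\tag{9}$$

For nonnegative solutions, these imply $z\in[0,1]^N$ and $z([N])=d$.

While some row $u_1+\dots+u_k=1$ has $k\ge4$, replace it by

$$u_1+u_2+g=1,\qquad g+\bar g=1,\qquad\bar g+u_3+\dots+u_k=1,$$

with new variables $g,\bar g$. Each replacement induces an affine bijection of the nonnegative solution sets that preserves integrality in both directions. The blocks are unaffected, and the construction takes polynomial time.

Take $H=H^*$ and put $\tau=(\Gamma\mid I_r)\sigma$. Let $I'$ be the union of the blocks of the equations selected by row $i$ of $(\Gamma\mid I_r)$. By (8) and Lemma 1, $|I'|\equiv\tau_i$ and $O(I')=\{z_j:j\in\Lambda_i\}$. Every point of $\mathcal R_{1/2}(\Sigma(H^*,\sigma,d))$ thus satisfies

$$z(\Lambda_i)\ge1\qquad\text{whenever }\tau_i=1.\tag{10}$$

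We consider the two distributions of Lemma 2.

1. Let $\sigma=H^*\varepsilon$, so that $\tau=\Lambda\varepsilon$. The support $T$ of $\varepsilon$ is independent of $\Lambda$. Its expected size is $3\mu$, so $|T|\le D$ with probability $1-o(1)$. Take $d=|T|$. By Lemma 1, the system has a binary solution with $z=\varepsilon$.

   By (10) and Lemma 3, with probability $1-o(1)$ every point of $\mathcal R_{1/2}$ has $z=\varepsilon$. Its block variables are then binary by Lemma 1. By (9), its matrix $f$ vanishes outside $T\times[d]$ and is doubly stochastic there. Decomposing $f$ into permutation matrices expresses the point as a convex combination of binary solutions. Hence $\mathcal R_{1/2}=\mathcal R_{\mathbb Z}\ne\emptyset$ for this value of $d$.

2. Let $\sigma$ be uniform. Then $\tau$ is uniform and independent of $\Lambda$. By (10) and Lemma 3, with probability $1-o(1)$ we have $\mathcal R_{1/2}=\mathcal R_{\mathbb Z}=\emptyset$ for all $d\le D$ simultaneously.

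Suppose that an algorithm as in the statement exists. Enforce its time bound on all inputs, and reduce its error probability to $1/r$ by repetition. Given $(H^*,\sigma)$, run it on $\Sigma(H^*,\sigma,d)$ for $d=0,\dots,D$, and accept if some answer is positive.

In case 1, the call with $d=|T|$ causes acceptance with probability $1-o(1)$, whatever the other calls return. In case 2, with probability $1-o(1)$, all $O(\sqrt r)$ calls satisfy the promise and answer negatively. This contradicts Lemma 2. □

**Proposition 5 (Main result).** *Under the LPN assumption, no randomized polynomial algorithm decides whether a GMSTP instance has a solution under the promise $\mathcal Q(G)=\mathcal P(G)$. Nor can such an algorithm find a solution under the promise $\mathcal Q(G)=\mathcal P(G)\ne\emptyset$. Both statements hold even if $G$ is a tree of depth at most 3 and every cluster has at most three vertices.*

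**Proof.** By Proposition 2, the map $\Sigma\mapsto G(\Sigma)$ preserves feasibility and turns the promise of Proposition 4 into $\mathcal Q(G)=\mathcal P(G)$. This proves the first statement. An algorithm for finding a solution would also decide feasibility: run it for its time bound and check its output. □

### 4.3 Separation of Odd Clique-Matching inequalities

We now return to complete $|K|$-partite graphs, the setting of the polyhedral analysis in [8]. A *cut generator* is a deterministic procedure that receives $G$ and a rational point of $\mathcal L(G)$. It returns either nothing or an inequality that is valid for $\mathcal P(G)$ and violated by the point. The inequality may have any form, and no proof of validity is required.

**Proposition 6 (Bounds and cut generators).** *Under the LPN assumption, the following statements hold on complete $|K|$-partite graphs with clusters of size at most 3.*

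1. *No randomized polynomial algorithm computes, for all costs in $\{1,2\}$, a rational number $\beta$ with $\min_{\mathcal Q(G)}cx\le\beta\le\min_{\mathcal P(G)}cx$.*
2. *No polynomial cut generator returns an inequality at every point violating an Odd Clique-Matching inequality.*

**Proof.** Let $G_0$ be a tree as in Proposition 5, with $\mathcal Q(G_0)=\mathcal P(G_0)$. Add all missing edges between clusters to obtain $G$. A vector belongs to $\mathcal L(G_0)$, $\mathcal Q(G_0)$ or $\mathcal P(G_0)$ exactly when its extension by zeros belongs to the corresponding polytope of $G$. We show that either procedure would decide whether $G_0$ has a solution.

1. Give cost 1 to the edges of $G_0$ and cost 2 to the others. By (2), every point of $\mathcal Q(G)$ costs at least $|K|-1$, with equality exactly when it vanishes on the added edges. If $G_0$ has a solution, then $\beta=|K|-1$. Otherwise $\mathcal Q(G_0)=\emptyset$, and $\beta>|K|-1$.

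2. Given a point, first separate it from $\mathcal L(G_0)$ as in [8, Section 4.5]. If it belongs to $\mathcal L(G_0)$, apply the generator to its extension by zeros. A returned inequality restricts to one separating the point from $\mathcal P(G_0)$. If nothing is returned, the point lies in $\mathcal Q(G_0)=\mathcal P(G_0)$. This is an exact separation algorithm for the 0/1 polytope $\mathcal P(G_0)$, so the ellipsoid method decides its emptiness in polynomial time [13, Section 6.4]. □

### 4.4 Separation for $m=3$

Inequalities of order 3 are implied by the compact system of Proposition 1. They resemble the cycle inequalities of Koster, van Hoesel and Kolen [15] for partial constraint satisfaction. Finding a violated one is nevertheless hard.

**Proposition 7 (Order three).** *It is $\mathcal{NP}$-complete to decide whether a rational point of $\mathcal L(G)$ violates an inequality (5) of order 3, even if $|K|=4$.*

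**Proof.** The pair $(M,\pi)$ is a certificate. We reduce from unweighted Maximum Cut [14]. Let $(U,Y)$ be a graph without isolated vertices, and let $\kappa$ be the largest fraction of its edges in a cut. It is $\mathcal{NP}$-hard to decide whether $\kappa>\kappa_0$, for a given rational $\kappa_0\in[0,1)$.

Let $G$ be complete 4-partite, with clusters $\{o\}$ and $V_k=\{a_k:a\in U\}\cup\{p_k,q_k\}$ for $k=1,2,3$. Indices are taken modulo 3. We define two points of $\mathcal L(G)$, both with $y_o=1$ and with all unspecified coordinates zero.

1. Put $y'_{a_k}=x'_{oa_1}=\deg(a)/(2|Y|)$. For each ordered pair $(a,b)$ with $\{a,b\}\in Y$, add $1/(3|Y|)$ to $x'$ on each edge of the path $a_1a_2a_3b_1$. Then (1) and (2) hold, and every $v\in V_k$ sends weight $2y'_v/3$ to each of $V_{k-1}$ and $V_{k+1}$.

   For $S\subseteq V$, put $s_k=y'(S\cap V_k)$. For every $k$,
   $$x'(E(S\setminus\{o\}))\le\tfrac23\bigl(s_{k-1}+s_{k+1}+\min\{s_{k-1},s_{k+1}\}\bigr)\le s_{k-1}+s_{k+1}.$$
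   This gives (3) if $o\notin S$ and $V_k\subseteq S$. If $o\in S$, take $k=1$ and add the weight $s_1$ of the edges at $o$.

2. Put $y''_{p_k}=y''_{q_k}=x''_{op_k}=x''_{p_kq_{k+1}}=1/2$. Again (1) and (2) hold, and the support is a tree. Suppose that $S$ contains a cluster and $t$ of the six vertices $p_k,q_k$. If $o\in S$, it spans at most $t$ support edges. Otherwise it contains some pair $p_k,q_k$. These lie in different components of the support minus $o$, so $S$ spans at most $t-2$ support edges. In both cases (3) holds.

Choose $\theta\in(0,1)$ with $3\theta=2(1-\theta)(1-\kappa_0)$, and let $(x,y)=(1-\theta)(x',y')+\theta(x'',y'')$.

If an inequality of order 3 involves $\{o\}$, every edge of $F_\pi$ meets the cluster $V_{\pi(o)}$. Then $x(F_\pi)\le y(V_{\pi(o)})=1$ by (4). It remains to consider $M=\{1,2,3\}$.

Put $\chi(v)=1$ if $\pi(v)=h(v)+1$, and $\chi(v)=0$ otherwise. For $v\in V_k$ and $w\in V_{k+1}$, the indicator of $\{v,w\}\in F_\pi$ is

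$$\chi(v)(1-\chi(w))=\tfrac12\bigl(|\chi(v)-\chi(w)|+\chi(v)-\chi(w)\bigr).$$

When this is weighted by $x'$ and summed, the linear terms cancel. Thus $x'(F_\pi)$ is half the weight of the edges whose ends have different values of $\chi$. A path $a_1a_2a_3b_1$ contains at most $2+|\chi(a_1)-\chi(b_1)|$ such edges. Equality holds on all paths if $\chi(a_1)=\chi(a_3)\ne\chi(a_2)$ for every $a$. Hence $\max_\pi x'(F_\pi)=(2+\kappa)/3$.

Also, $\max_\pi x''(F_\pi)=3/2$, attained by $\chi(p_k)=1$ and $\chi(q_k)=0$. The two maximizations involve disjoint sets of vertices. A violated inequality therefore exists exactly when

$$(1-\theta)\frac{2+\kappa}{3}+\frac{3\theta}{2}>1,$$

which is equivalent to $\kappa>\kappa_0$. □

## 5 Conclusion

One polynomially solvable relaxation captures the Hammock, Odd Hole and Odd Cycle inequalities, together with the Odd Clique-Matching inequalities up to any fixed order $m$. For large $m$, every linear or semidefinite formulation implying the latter has worst-case size $n^{\Omega(m)}$. Under the LPN assumption, no polynomial algorithm attains the bound of the whole family, and the problem remains hard even when that family completes the description of the polytope. These are worst-case statements, and they do not limit the practical value of heuristic separation. Whether Proposition 5 follows from a standard worst-case assumption is left open.
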